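\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\proof}{\noindent Proof:\ }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\numberwithin{equation}{section}

\title{The Length of a Source-Vector on a Random Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On the Swapped Dragonfly a source computes a string of ports from two addresses, and all routers can use the same string at once without link conflict. This paper determines the cost of such source-vector routing on $R(n,r)$, the random $r$-regular network with $n$ routers. Fix $D\ge2$ and $\varepsilon>0$ and let $n^{1/D+\varepsilon}\le r\le n^{1/(D-1)-\varepsilon}$. Addresses and port numbers may be chosen to suit the network. With probability tending to one the diameter is $D$, and the shortest table-free source-vector routing takes exactly $D^2$ hops. More precisely:
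\begin{itemize}
\item One rule, independent of the network, routes in $D^2$ hops. It gives a conflict-free all-to-all exchange whose time is within a polylogarithmic factor of optimal.
\item No such rule routes in fewer than $D^2$ hops, even if each router may store $n^{c}$ bits about the network, for a small constant $c>0$.
\item If tables are unrestricted but the vector consists of independent fields, as it does on the Swapped Dragonfly, more than $(D-1)^2/8$ hops are needed.
\end{itemize}
The construction also emulates the Swapped Dragonfly $D3(K,M)$, at three hops per hop, on almost every network with $n=KM^2$ routers and radix $r$, provided $r=o(n)$ and $r$ exceeds $K+M$ by a suitable polylogarithmic factor. Finally, every network of radix $r\ge n^{\varepsilon}$ that has all-to-all routes of bounded length and link load $O(n/r)$ has table-free source-vectors of bounded length, if routers can hold packets. This covers every wiring of the fully populated Dragonfly with $K$ and $M$ of the same order.
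\end{abstract}

\section{Introduction}

Draper's algorithms for the Swapped Dragonfly $D3(K,M)$ \cite{Four,Swap} are built on source-vectors. The vector $(\gamma,\pi,\delta)$ names three ports and carries router $(c,d,p)$ to $(c+\gamma,p+\delta,d+\pi)$. A source finds its vector by subtraction, no table is consulted, and all routers can launch the same vector together. Draper presents this as a benefit of the algebraic wiring, one that the usual Dragonfly lacks. This paper asks how much the wiring is worth. Does a typical network have source-vectors, and how long must they be? The typical network is also a practical one, since random networks have been designed for data centers \cite{Jelly,RNG}.

A \emph{network} is a simple graph on a set $V$ of $n$ routers. Its \emph{radix} is its maximum degree. Each link consists of two opposite \emph{channels}. A \emph{numbering} gives each channel at most one port number, with different numbers on the channels leaving a router. For a port $a$, let $va$ be the far end of the channel numbered $a$ at $v$. If there is no such channel then $va=v$, and the packet is held for a step, as with local port $0$ in \cite{Swap}. Every map $v\mapsto va$ is required to be a permutation. A numbering of an $r$-regular network is \emph{complete} if it has $r$ ports and each is present at every router, so that no packet is held.

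A \emph{word} is a string of ports, and it acts on $V$ from left to right. If every router launches the same word, no two packets meet. If every router launches several words, there is no link conflict as long as no two of the words use the same port at the same time.

A \emph{source-vector routing} is a numbering together with a set $W$ of $n$ words such that $uW=V$ for every router $u$. Its \emph{length} is that of its longest word. Give the routers the addresses $0,\dots,n-1$ in some order. The \emph{rule} of the routing is the set $W$ together with the function $\lambda(u,w)=uw$ on addresses. The rule is what a source must know in order to choose a vector. A network \emph{supports} a rule if some addressing and some numbering produce it. The routing is \emph{table-free} if the rule is fixed before the network is chosen. The addressing and numbering may depend on the network in any way.

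Let $R(n,r)$ be a uniformly random $r$-regular network, with $nr$ even. An event holds \emph{whp} if its probability tends to one as $n\to\infty$. The main range of parameters is
\begin{equation}
n^{1/D+\varepsilon}\le r\le n^{1/(D-1)-\varepsilon},\qquad D\ge 2\textrm{ and }\varepsilon>0\textrm{ fixed}.\label{range}
\end{equation}
In this range the diameter is $D$ whp, by the Moore bound, \cite{Boll} and fact \ref{embed} below. The main result, Theorems \ref{upper} and \ref{lower}, is that the shortest table-free source-vector routing has length exactly $D^2$. At diameter three this is nine hops, against three on the Swapped Dragonfly. Theorem \ref{fields} shows that the cost stays quadratic with arbitrary tables if the vector has fields. Theorem \ref{any} treats networks that are not random.

The closest earlier work is that of Dougherty and Faber \cite{DF}. Their \emph{spanning factorization} is a source-vector routing with a complete numbering and the empty word in $W$. They find shortest-path ones on Cayley graphs, cycle prefix digraphs and McKay--Miller--\v{S}ir\'a\v{n} graphs, all of which are vertex transitive. Without symmetry the difficulty lies in the length, since the powers of a Hamilton cycle already give length $n-1$.\footnote{The preprint \cite{CFS} asserts that vertex transitivity is necessary. With the definition in \cite{DF}, this example shows that it is not.} Related work on permutation routing and on routing tables is discussed after the proofs.

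Five known facts are used. Logarithms without a base are natural.
\begin{enumerate}
\item\label{spread} (Frankston, Kahn, Narayanan and Park \cite{FKNP}.) There is an absolute constant $C$ with this property. Let $H$ be a random subset of a finite set $\Omega$, $|\Omega|\ge2$, with $\Pr[S\subseteq H]\le\theta^{|S|}$ for all $S$. Keep each element of $\Omega$ independently with probability $\min(1,C\theta\log|\Omega|)$. With probability at least $1/2$ the kept set contains a possible value of $H$.
\item\label{embed} (Dudek, Frieze, Ruci\'nski and \v{S}ileikis \cite{DFRS}.) If $r/\log n\to\infty$ and $r=o(n)$, the binomial random graph $G(n,r/2n)$ can be coupled with $R(n,r)$ so that whp it is a subgraph of $R(n,r)$.
\item\label{switch} If $r+1\le n/8$, a given set of $j\le rn/8$ links lies in $R(n,r)$ with probability at most $(2r/n)^j$.
\item\label{sun} (Erd\H{o}s and Rado \cite{ER}.) For all $L$ and $h$ there is an $h'$ such that every sequence of $h'$ sets of size at most $L$ has $h+1$ terms forming a \emph{sunflower}. This means that all their pairwise intersections equal one set, the \emph{kernel}. Repeated sets are allowed.
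\item\label{hax} (Haxell \cite{Hax}.) If the vertices of a graph of maximum degree $\Delta$ are partitioned into nonempty parts of size at least $2\Delta$, some independent set meets every part.
\end{enumerate}

Fact \ref{switch} is the standard switching estimate. Take an $r$-regular graph containing a set $S$ of at most $rn/8$ links and a further link $uv$. At least $rn-2|S|-2r(r+1)\ge rn/2$ channels $(x,y)$ lie outside $S$ and have $x$ neither equal nor adjacent to $u$, and $y$ neither equal nor adjacent to $v$. Replacing $uv,xy$ by $ux,vy$ gives an $r$-regular graph containing $S$, and each graph arises at most $r^2$ times. So $uv$ has probability at most $2r/n$ given $S$.

\section{$R(n,r)$ and the Additive Rule}

The first theorem says that a large family of prescribed permutations can be wired into $R(n,r)$ simultaneously, each as a word of $D$ ports.

\begin{theorem}\label{perm}
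For each $D\ge2$ there is a constant $\kappa$ with the following property. Let $\pi_1,\dots,\pi_N$ be given permutations of $V$ such that no pair $(u,v)$ has $\pi_g(u)=v$ for more than $N^D/n$ indices $g$. Suppose $N\log^\kappa n\le r=o(n)$. Then whp $R(n,r)$ has a complete numbering, with $ND$ distinct ports named $(g,p)$, in which the word $(g,1)\cdots(g,D)$ acts as $\pi_g$ for every $g$.
\end{theorem}

\proof
Put $\mu_0=N^D/n$, which is at least $1$. A \emph{solution} is a family of permutations $z_{g,p}$, $0\le p\le D$, with $z_{g,0}$ the identity and $z_{g,D}=\pi_g$, such that the $NDn$ \emph{hops}
$$\bigl(z_{g,p-1}(u),\,z_{g,p}(u)\bigr)$$
are distinct ordered pairs of distinct routers. The $D$ hops with given $g$ and $u$ form the \emph{route} $(g,u)$. Let $H$ be the undirected graph formed by the hops. It has degree at most $2ND$.

If $H\subseteq R(n,r)$, give the displayed hop the port $(g,p)$. The remaining channels form a regular digraph, which splits into permutations by K\"onig's theorem. This is the required numbering. So it is enough to construct a random solution to which fact \ref{spread} applies.

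\step{A random solution.}
Put $q=2\log^2n/n$. Choose the $z_{g,p}$ with $1\le p<D$ one at a time in lexicographic order. Write $z=z_{g,p-1}$. A pair $(u,y)$ stands for the choice $z_{g,p}(u)=y$. Call it \emph{allowed} if $(z(u),y)$ is neither a loop nor an earlier hop and, when $p=D-1$, the same is true of $(y,\pi_g(u))$. Each $u$ and each $y$ is in at most $2ND+2=o(n)$ pairs that are not allowed.

The only other possible coincidence is $(z(u),y)=(y',\pi_g(u'))$ for two pairs chosen in this stage. It means that $(u',y')=\phi(u,y)$, where $\phi(u,y)=(\pi_g^{-1}(y),z(u))$. The map $\phi$ is a bijection and fixes no allowed pair. Mark all pairs independently with probability $q/2$. \emph{Keep} an allowed pair if it is marked and its image under $\phi$ is not. This has probability at least $q/4$.

Suppose the kept pairs contain no perfect matching. By Hall's theorem there are sets $A,B$ with $|A|+|B|=n+1$ and no kept pair in $A\times B$. Let $a=\min(|A|,|B|)$. There are at least $an/3$ allowed pairs in $A\times B$. The graph joining each pair to its image has degree at most two, so at least $an/9$ of these pairs are kept independently of one another. The probability of failure is therefore at most
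$$\sum_{a\ge1}2n^{2a}e^{-anq/36}=o(1).$$
Condition on success and let $z_{g,p}$ be any perfect matching of kept pairs. Whatever the earlier choices were, any $j\ge1$ specified values of $z_{g,p}$ have probability at most $2(q/2)^j\le q^j$. Hence any $j$ specified values $z_{g,p}(u)$ with $1\le p<D$, taken from the whole solution, have probability at most $q^j$.

\step{The probability of a subgraph.}
A \emph{trail} is a walk with no repeated link. For a graph $S$ and routers $u,y$, count the pairs consisting of an index $g$ and a trail of $D-1$ links in $S$ from $y$ to $\pi_g(u)$. Let $\mu(S)$ be the largest of these counts. There is a constant $C=C(D)$ such that, for $\Lambda\ge1$,
\begin{equation}
\mu(S)\le\Lambda\mu_0\quad\textrm{implies}\quad
\Pr[S\subseteq H]\le\left(\frac{C\Lambda N\log^4n}{n}\right)^{|S|}.\label{sub}
\end{equation}
To prove this, assume $S$ has degree at most $2ND$, since otherwise the probability is zero. If $S\subseteq H$, select one hop on each link of $S$. On each route the selected hops fall into maximal consecutive \emph{runs}. The runs partition $S$ into trails, and different runs specify different values of the solution. There are at most $(2D^2+1)^{|S|}$ ways to say which links begin runs and to give each run a direction, a starting position and a length. For a run of length $j$, multiply the number of ways to complete its description by $q$ for each value it specifies.

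If $j<D$, there are at most $(2ND)^{j-1}$ choices for the other links and $N$ choices for $g$. If the run touches an end of its route, $u$ is determined and $j$ values are specified. Otherwise there are $n$ choices for $u$ and $j+1$ values are specified. As $nq\ge1$, the product is at most $(2NDnq^2)^j$.

If $j=D$, the first hop gives $u$. There are at most $\Lambda\mu_0$ choices for $g$ and the other links, and $D-1$ values are specified. The product is at most $\Lambda N^Dq^{D-1}/n\le(\Lambda Nq)^D$. Multiplying over the runs gives (\ref{sub}).

\step{The size of $\mu(H)$.}
Below, each $\Lambda_i$ is a fixed power of $\log n$ depending only on $D$. Put $T=\lceil\log n\rceil$. A graph $S$ with at most $DT$ links has $\mu(S)\le(DT)^D\mu_0$, because the end of a trail leaves at most $\mu_0$ choices for $g$. By (\ref{sub}) it lies in $H$ with probability at most $\theta^{|S|}$, where $\theta=\Lambda_1N/n$.

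Fix $u,y$ and let $Y$ be the corresponding count in $H$. The expectation of $Y^T$ is at most a sum, over sequences of $T$ pairs (index, trail), of $\theta$ raised to the number of links in the union of the trails. Sum over the pairs one at a time, and suppose the next trail has $j$ links not used by the earlier ones.

For $j=0$ there are at most $(DT)^D\mu_0$ choices. For $j\ge1$, first choose $g$. Call a router new if it is not $y$, not $\pi_g(u)$ and not on an earlier trail. There are at most $j-1$ new routers, because the first arrival at each of them and the last departure from any of them use distinct new links. So there are at most $N\Lambda_2n^{j-1}$ choices. Each pair thus contributes a factor of at most
$$(DT)^D\mu_0+\sum_{j=1}^{D-1}N\Lambda_2n^{j-1}\theta^j\le\Lambda_3\mu_0 .$$
Markov's inequality gives $\Pr[Y>e^3\Lambda_3\mu_0]\le n^{-3}$. So $\mu(H)\le e^3\Lambda_3\mu_0$ with probability at least $1-1/n$.

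Condition on this event. Since $\mu$ is monotone, every $S$ now either has probability zero or is covered by (\ref{sub}). So $\Pr[S\subseteq H]\le(\Lambda_4N/n)^{|S|}$ for all $S$. Apply fact \ref{spread} to $\lceil\log n\rceil$ independent samples and take their union. If $\kappa$ is large enough, it follows that $G(n,r/2n)$ contains the graph of a solution whp. Fact \ref{embed} transfers this to $R(n,r)$.
\qed

Put $k=\lceil n^{1/D}\rceil$ and write each $x$ with $0\le x<n$ as $x=\sum_{i<D}x_ik^i$ with $0\le x_i<k$. The \emph{additive rule} uses ports $(i,a,p)$ with $0\le i<D$, $0\le a<k$ and $1\le p\le D$. It is
$$w_x=\prod_{i=0}^{D-1}(i,x_i,1)\cdots(i,x_i,D),\qquad \lambda(u,w_x)=u+x \bmod n.$$
A source subtracts its address from that of the destination and reads off the digits.

\begin{theorem}\label{upper}
Assume (\ref{range}). Whp $R(n,r)$ supports the additive rule, which has length $D^2$, with a complete numbering. The numbering can be chosen so that a conflict-free all-to-all exchange takes $O((n/r)\log^\kappa n)$ time steps.
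\end{theorem}

\proof
Let $s=\lfloor r/(Dk\log^\kappa n)\rfloor$. Take $s$ copies of the translation $u\mapsto u+ak^i$ for each pair $(i,a)$, so $N=sDk$. For large $n$ we have $k^D\le2n$, so a residue equals $ak^i$ for at most $D+1$ pairs $(i,a)$. Since $(D+1)s\le(Ds)^D\le N^D/n$, Theorem \ref{perm} applies. It gives $s$ copies of the additive rule on disjoint sets of ports.

Partition the digit strings into $k^{D-1}$ classes by repeatedly adding $(1,\dots,1)$ mod $k$. Two strings in a class differ in every digit, so their words share no port. A round sends $s$ classes, one on each copy of the rule, omitting strings with $x\ge n$. Launch a round at every time step. Different rounds are then at different hops and so use different ports. The exchange ends within $k^{D-1}/s+D^2$ steps.
\qed

Any all-to-all exchange needs $(n-1)/r$ steps. Replacing $w_0$ by the empty word turns the routing into a spanning factorization.

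Theorem \ref{perm} with $D=3$ also applies to the $K+M-1$ ports of $D3(K,M)$. These send a router to distinct places, and $(K+M-1)^3\ge KM^2=n$. So if $(K+M)\log^\kappa n\le r=o(n)$, then whp each port of the Swapped Dragonfly can be replaced by its own three ports of $R(n,r)$. Every conflict-free algorithm on $D3(K,M)$ then runs on $R(n,r)$ without conflict in three times the network time.

Routing a single permutation by a short sequence of matchings was studied by Alon, Chung and Graham \cite{ACG}. Nenadov \cite{Nen} obtained $O(\log n)$ rounds on strong spectral expanders. In Theorem \ref{perm} the number of rounds is $D$, and all the permutations must be accommodated on disjoint channels. The device of drawing a perfect matching from a sparse random subgraph in order to apply fact \ref{spread} follows \cite{PSSS}.

\section{$R(n,r)$ without Tables}

The additive rule has $D$ digits and spends $D$ hops on each. A general rule need not have digits. Its words may overlap, hold packets or retrace links. The next theorem shows that none of this saves a hop.

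\begin{theorem}\label{lower}
Assume (\ref{range}) and put $c=\varepsilon/2D^2$. For each $n$, fix any list of at most $2^{n^{1+c}}$ rules of length less than $D^2$. Whp $R(n,r)$ supports no rule on the list.
\end{theorem}

A list of one rule is the table-free case. The longer list covers every scheme in which each router stores $\lfloor n^c\rfloor$ bits and a fixed program computes the rule from all the stored bits. No bound on the number of ports is assumed.

\medskip
\proof
Put $L=D^2-1$, $\beta=2^{-L}$ and $\tau=n^c$. All constants depend only on $D$ and $\varepsilon$. The plan is to show that a port can be followed by a prescribed destination only if it comes with $D-1$ further hops of its own. A word of length less than $D^2$ then has too few independent choices in it.

\step{Reduced words.}
Suppose a rule $(W,\lambda)$ on the list is supported. Follow a word $w$ from a router $u$ and erase the holds and loops. What remains is a subword, not necessarily consecutive, that traces a simple path from $u$ to $\lambda(u,w)$. For each $w$, choose a subword $x(w)$ that does this for a set $U_w$ of at least $\beta n$ routers. Let $X$ be the set of these subwords.

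If $w\ne w'$ and $x(w)=x(w')$, then $U_w$ and $U_{w'}$ are disjoint, because $uw\ne uw'$ for all $u$. So $|X|\ge\beta n$. Ports act as permutations, so each port occurring in $X$ is carried by at least $\beta n$ channels. Thus at most $r/\beta$ ports occur in $X$. Only these ports are considered from now on.

Say that a word is \emph{near} a set $S$ of ports if the number of its positions holding ports outside $S$ is between $1$ and $D-1$.

\step{Few words are near a set.}
There is a constant $C_0$ such that whp the following holds for all supported rules on the list, all choices of $X$ and all $S$. If $x_1,\dots,x_m\in X$ are near $S$, and no two of them share a port outside $S$, then
\begin{equation}
m\le C_0(|S|+\tau).\label{few}
\end{equation}

Suppose $m$ is larger, and write $x_i=x(w_i)$. The words trace at least $\beta nm$ simple paths from the sets $U_{w_i}$. Call a link \emph{new} for a path if the path crosses it by a port outside $S$. That port determines $i$, and its position in $x_i$ determines the start of the path. So a link is new for at most $2D$ paths. A greedy choice gives at least $\beta nm/2D^2$ paths with disjoint sets of new links. There are at most $rn/2$ of them. Retain $J=\lfloor\beta nm/8D^3\rfloor$ of these paths. Together they have at most $rn/8$ new links.

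Record the rule, the addressing, the set $S$, the permutation of each port in $S$, the words $w_i$ and $x_i$, and the set of retained pairs $(i,u)$. For given $|S|$ and $m$, the number of records is at most
\begin{equation}
2^{n\tau}\;n!\;(nL\cdot n!)^{|S|}\;(n2^L)^m\;2^{nm}
=\exp O\bigl((|S|+\tau)n\log n+nm\bigr).\label{records}
\end{equation}

Given the record, a path with $j$ new links is determined by the far ends of its first $j-1$ new links. The far end of the last one need not be given. It is found by starting at the destination $\lambda(u,w_i)$, which the rule supplies, and applying the inverses of the recorded permutations. By fact \ref{switch}, the probability that $R(n,r)$ contains a system of distinct new links fitting a given record is at most a product with one factor
$$n^{j-1}\left(\frac{2r}{n}\right)^j\le\frac{(2r)^{D-1}}{n}\le n^{-\varepsilon/2}$$
for each of the $J$ paths. If $C_0$ is large, (\ref{records}) times $n^{-\varepsilon J/2}$ is at most $n^{-c'nm}$ for a constant $c'>0$. The sum over $m\ge1$ and $|S|\le m$ tends to zero. This proves (\ref{few}). The network is now fixed, and the rest of the proof uses only (\ref{few}).

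Given $S$, take a maximal family as in (\ref{few}) and add its ports to $S$. Every word that was near $S$ now has fewer positions outside $S$. After $D-1$ repetitions it has none. So there is a constant $C\ge1$ such that, for every $S$,
\begin{equation}
S\textrm{ and the words of }X\textrm{ near }S\textrm{ contain at most }C(|S|+\tau)\textrm{ ports in all}.\label{closure}
\end{equation}

\step{Ports come in groups.}
There is a constant $C'$ for which the following claim holds. Let $B$ be a set of ports, let $Y\subseteq X$, and let $A$ be the set of ports outside $B$ that occur in $Y$. If $|A|>4C(|B|+\tau)$, then there are a port $a\in A$ and a set $Q\subseteq A$ with $|Q|\le C'$ such that every word of $Y$ containing $a$ has at least $D$ positions in $Q$.

Put $\sigma=1/4C$ and choose $h$ with $(1-\sigma^L)^h\le1/3$. Take $h'$ from fact \ref{sun} and put $C'=h'L+1$. Suppose the claim fails, and fix $a\in A$. Then $h'$ words of $Y$ containing $a$ can be chosen in turn, possibly with repetition, as follows. Each has fewer than $D$ positions in the set formed by $a$ and the ports of $A$ in the earlier words.

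By fact \ref{sun}, the sets of ports of $A$ in some $h+1$ of these words form a sunflower. Its kernel contains $a$ and lies in the earliest of the $h+1$ words. So each of the other $h$ words has between $1$ and $D-1$ positions in the kernel. Their \emph{petals}, the sets of their ports in $A$ outside the kernel, are disjoint.

Let $S'$ contain each port of $A$ independently with probability $\sigma$. With probability at least $\frac34\cdot\frac23=\frac12$, the set $S'$ omits $a$ and contains one of these $h$ petals. Then $a$ occurs in a word near $B\cup S'$. This holds for every $a\in A$. Taking expectations in (\ref{closure}) gives
$$|A|/2\le C(\sigma|A|+|B|+\tau),$$
so $|A|\le4C(|B|+\tau)$. This contradiction proves the claim.

\step{Counting the words.}
For $1\le i\le D$ and a set $B$ of ports, let $X_i(B)$ consist of the words of $X$ with fewer than $iD$ positions outside $B$. There are constants $C_i$ such that, for all $B$,
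\begin{equation}
|X_i(B)|\le C_i(|B|+\tau)^L\,r^{i-1}.\label{count}
\end{equation}
For $i=1$, (\ref{closure}) shows that all these words are spelled with $C(|B|+\tau)$ ports, which gives (\ref{count}).

For $i>1$, start with $Y=X_i(B)$. While the claim applies, remove from $Y$ all words containing the port $a$ that it provides. The removed words lie in $X_{i-1}(B\cup Q)$, and there are at most $r/\beta$ removals. The words left at the end are spelled with $O(|B|+\tau)$ ports. This proves (\ref{count}) by induction.

Every word has length less than $D^2$, so $X=X_D(\emptyset)$. Therefore
$$\beta n\le|X|\le C_D\,\tau^L r^{D-1}\le C_D\,n^{\varepsilon/2}\,n^{1-\varepsilon},$$
which is false for large $n$.
\qed

Buhrman, Hoepman and Vit\'anyi \cite{BHV} used the incompressibility of a typical graph to bound routing tables. R\"acke and Schmid \cite{RS} studied oblivious routing with small tables. In those settings a router consults its own table, and the routes need not come from common words. The random set of ports in the proof above is in the spirit of cell sampling for data structure lower bounds \cite{Lar}.

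\section{$R(n,r)$ with Tables}

Now let the rule depend on the network without restriction. A source-vector routing is \emph{in fields} if
\begin{itemize}
\item $W=W_1W_2\cdots W_m$ with $\prod|W_i|=n$,
\item the words of each field $W_i$ have a common positive length, and
\item two words of the same field differ in every position.
\end{itemize}
The Swapped Dragonfly has three fields. The last condition is what lets vectors that differ in every field travel together, as they do in the doubly-parallel algorithm of \cite{Four}. The additive rule is in fields when $n=k^D$, so for these $n$ the next bound has the right order.

\begin{theorem}\label{fields}
Assume (\ref{range}). Whp every source-vector routing in fields on $R(n,r)$ has length greater than $(D-1)^2/8$.
\end{theorem}

\proof
Put $L=D^2$ and consider a routing in fields of length at most $L$. Follow all words of one field from all routers. A channel and a position determine the word and the starting router, so each channel is on at most $L$ of these walks. The words of a field send a router to distinct places, so at most one walk from each router is closed. It follows that a field has at most $Lr+1$ words.

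Fix a small $c$ with $0<c<1/D$. The $L+1$ intervals $(q^{1/8L},q^2)$ with $q=n^{c(16L)^{-j}}$, $0\le j\le L$, are disjoint. Choose $q$ so that its interval contains no field size. Call a field \emph{large} if it has at least $q^2$ words. The product of the sizes of the other fields is at most $q^{1/8}$.

Let $P$ and $Q$ be consecutive large fields, with word lengths $t_P$ and $t_Q$. Write $W=APEQB$, where $A$, $E$ and $B$ are products of fields, possibly empty products. The main step is to show that whp, for all such routings and all such $P,Q$,
\begin{equation}
q^4|A|\,r^{t_P}\ge n\qquad\textrm{or}\qquad q^4|B|\,r^{t_Q}\ge n.\label{dich}
\end{equation}

\step{Rectangles.}
Regard sources as rows and destinations as columns. The \emph{rectangle} of a router $z$ is
$$\{u: z\in uAPE\}\times zQB .$$
It has $|APE|$ rows and $|QB|$ columns. The rectangles partition $V\times V$, because each pair has exactly one vector. The rows of a rectangle fall into $|P|$ equal classes, according to the word of $P$ used to reach $z$. Its columns fall into $|Q|$ equal classes in the same way.

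Keep each row independently with probability $q/|APE|$ and each column with probability $q/|QB|$. Let $U$ and $U'$ be the kept rows and columns. A row class is hit with probability at least $q/2|P|$, and a column class with probability at least $q/2|Q|$. By the Markov and Chernoff bounds, $U$ and $U'$ can be fixed so that $|U||A|\le n$ and $|U'||B|\le n$, and so that every rectangle keeps at most $2q$ rows and at most $2q$ columns, meeting at least $q/4$ classes of each kind. From now on rectangles are restricted to $U\times U'$.

Let $Z$ contain each router independently with probability $q^{-1/4}$, and \emph{mark} the cells of the rectangles of $Z$. Put $h=\lceil q^3\rceil$. In a box of $h$ rows and $h$ columns, the number of marks has mean $h^2q^{-1/4}$ and is a sum of independent terms between $0$ and $4q^2$. It is below half its mean with probability at most $\exp(-h^2q^{-9/4}/32)$. There are at most $n^{2h}$ boxes. So $Z$ can be fixed with $|Z|\le2nq^{-1/4}$ and with marks of density at least $q^{-1/4}/2$ in every such box. By averaging, the same holds in every larger box.

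For $z\notin Z$, start with $\mathcal C_z=U'$. While some row of the rectangle of $z$ has marks in at least $q^{-1/2}|\mathcal C_z|$ columns of $\mathcal C_z$, note that row and delete those columns. No column of the rectangle is deleted, since its cells are unmarked. At most $q^{1/2}\log n$ rows are noted. At the end, let $\mathcal R_z$ consist of the rows of $U$ with fewer than $q^{-1/2}|\mathcal C_z|$ marks in $\mathcal C_z$. The box $\mathcal R_z\times\mathcal C_z$ contains the rectangle of $z$ and has marks of density less than $q^{-1/2}$. Therefore
$$|\mathcal R_z|<q^3\qquad\textrm{or}\qquad|\mathcal C_z|<q^3 .$$

\step{Predicted paths.}
Record $U$, $U'$, the sets $uA$ for $u\in U$ and $vB^{-1}$ for $v\in U'$, the set $Z$ with its rectangles, the noted rows, and the permutations of $E$. This takes $O(nq^{3/4}\log n)$ bits and determines every $\mathcal R_z$ and $\mathcal C_z$.

Suppose $|\mathcal R_z|<q^3$ for at least $n/3$ routers $z\notin Z$. Let $\Gamma$ be the set of pairs $(y,x)$ such that $y\in\mathcal R_zA$ and $z\in xE$ for one of these routers $z$. The record determines $\Gamma$, and $|\Gamma|\le nq^{3+1/8}|A|$.

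Each of these routers gives at least $q/4$ pairs $(y,w)$ with $w\in P$ and $(y,yw)\in\Gamma$, one for each row class that is hit. A pair arises from at most $|E|\le q^{1/8}$ routers. So there are at least $nq^{7/8}/12$ such walks. They join distinct pairs of $\Gamma$, and at most $n$ are closed. Each link is on at most $2L$ of them. Erase loops and choose greedily. The result is $J=\lceil nq^{4/5}\rceil$ link-disjoint paths, of lengths between $1$ and $t_P$, joining distinct pairs of $\Gamma$.

These paths have at most $LJ\le rn/8$ links, and there are $2^{o(J)}$ records. By fact \ref{switch}, the probability that such a record and such paths exist is at most
$$2^{o(J)}\left(\frac{e\,nq^{3+1/8}|A|}{J}\right)^J
\left(\sum_{j=1}^{t_P}n^{j-1}\Bigl(\frac{2r}{n}\Bigr)^j\right)^J
\le\left(\frac{O(q^3|A|\,r^{t_P})}{n}\right)^J .$$
If the first inequality of (\ref{dich}) fails, this is $O(1/q)^J$. It remains negligible when summed over the values of $q$, $|A|$ and $t_P$.

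Otherwise $|\mathcal C_z|<q^3$ for at least $n/3$ routers. Let $\Gamma$ consist of the pairs $(z,x)$ with $z$ one of them and $x\in\mathcal C_zB^{-1}$. Then $|\Gamma|\le nq^3|B|$, and at least $nq/12$ walks of the field $Q$ join distinct pairs of $\Gamma$. The same count gives the second inequality. This proves (\ref{dich}).

\step{Adding the lengths.}
Put $\ell=\log_rn$, so $D-1+\varepsilon\le\ell\le D$. Put $f(x)=\min(x,\ell-x)$. Lay the fields along $[0,\ell]$ in order, giving $W_i$ an interval of length $\log_r|W_i|$. The product $PEQ$ occupies an interval $[x_0,x_1]$ of length at most $2+O(c)$. By (\ref{dich}),
$$t_P+t_Q\ge\min(\ell-x_0,\,x_1)-O(c)\ge\frac12\int_{x_0}^{x_1}f(x)\,dx-O(c).$$
Pair off the large fields from the left and add these inequalities. The other fields occupy total length $O(c)$. If the last large field is unpaired, half the integral over its interval is at most $1/4+O(c)$, which is less than its word length. So the length of the routing is at least $\ell^2/8-O(c)$. The implied constant depends only on $D$, so this exceeds $(D-1)^2/8$ when $c$ is small.
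\qed

The procedure that builds $\mathcal C_z$ from a few noted rows is the method of Kleitman and Winston \cite{KW}. Here it supplies the partial knowledge of destinations that the fixed rule supplied in Theorem \ref{lower}.

\section{$MDF(K,M)$ and Other Networks}

Randomness is not needed if the exact length is given up and packets may be held.

\begin{theorem}\label{any}
Let a network have radix $r$, and let $\rho$ be a positive integer. Suppose each ordered pair of routers is assigned a path of at most $\rho$ links, and no link is on more than $\rho n/r$ of the paths. Then for any $N\le r/32\rho^2$ permutations there is a numbering in which they are realized by words of length at most $192\rho^3$ on disjoint sets of ports.
\end{theorem}

\proof
Write each permutation as a product of two involutions. For each transposition $(x\;y)$ of each involution, and each router $z$, follow the assigned paths from $x$ to $z$ and from $z$ to $y$, and erase loops. The resulting path has between $1$ and $2\rho$ links. Within one involution each assigned path is used at most twice. So at most $2\rho n/r$ of the resulting paths contain a given link, and at most $2\rho n$ contain a given router.

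An \emph{option} for a transposition is a router $z$ together with one of $J=24\rho^2$ colors. Two options \emph{clash} if their paths share a link. They also clash if they have the same involution and color and their paths share a router. An option clashes with at most
$$2\rho\cdot2N\cdot\frac{2\rho n}{r}\cdot J+(2\rho+1)\,2\rho n\le\frac{nJ}{2}$$
others. Each transposition has $nJ$ options. By fact \ref{hax}, one option can be chosen for each transposition with no clashes.

Give each pair (involution, color) its own ports $1,\dots,2\rho-1,*$. The chosen paths of this pair share no router. Along each of them, number the last link $*$ and the earlier links $1,2,\dots$ in order, in both directions. The word
$$1\ 2\cdots(2\rho-1)\ *\ (2\rho-1)\cdots2\ 1$$
exchanges the ends of each path and fixes every other router. Concatenate these words over the $J$ colors and the two involutions. The length is at most $2J\cdot4\rho=192\rho^3$.
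\qed

Routing through an intermediate router is due to Valiant and Brebner \cite{VB}. The reduction to involutions and the exchange of the ends of a path are used in \cite{ACG}.

Suppose that $\rho$ is bounded and $r\ge n^\varepsilon$. Use $m=\lceil2/\varepsilon\rceil$ digits in base $k=\lceil n^{1/m}\rceil$, and take $\lfloor r/32\rho^2mk\rfloor$ copies of each translation, as in Theorem \ref{upper}. The words in the proof above do not depend on the network. The result is a table-free routing of bounded length. Running the rounds one after another gives a conflict-free all-to-all exchange in $O(n/r)$ steps. Conversely, any exchange in $O(n/r)$ steps along routes of bounded length supplies paths with bounded $\rho$. So the hypothesis is necessary as well as sufficient.

A Maximal Dragonfly $MDF(K,M)$ has $n=M(KM+1)$ and $r=K+M-1$. Whatever its global wiring, the local-global-local paths put load $2M^2$ on a global link and $4KM+2$ on a local link. So $\rho=O(K/M+M/K)$. If $K$ and $M$ have the same order, every wiring therefore has table-free source-vectors of bounded length and a conflict-free all-to-all exchange in $O(M^2)$ steps. This is the order achieved in \cite{Four} on $D3(M,M)$. The constants here are much larger, but the coprimality of $M$ and $KM+1$, which blocks the algorithm of \cite{Four}, plays no part.

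\section{Conclusion}

For fixed $D$ and radix in the range (\ref{range}), the following hold whp.
\begin{enumerate}
\item $R(n,r)$ supports a table-free source-vector routing of length $D^2$, with an all-to-all exchange that is optimal up to a polylogarithmic factor.
\item No shorter routing is table-free, or has a rule determined by $n^{\varepsilon/2D^2}$ bits per router.
\item With arbitrary tables, a routing in fields has length greater than $(D-1)^2/8$.
\end{enumerate}
In addition, when $r\ge n^\varepsilon$, short all-to-all paths of load $O(n/r)$ can be replaced by table-free source-vectors of bounded length that use holds.

So conflict-free source-vectors do not require a designed network. What the design provides is length. The Swapped Dragonfly routes in a number of hops equal to its diameter, while a typical network in the range (\ref{range}) needs the square of its diameter.

The results are asymptotic, and no efficient way to find the numbering of Theorem \ref{perm} is given. The case of growing $D$ is not treated. It also remains open whether a quadratic lower bound holds when the tables and the form of the words are both unrestricted.

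\end{document}
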